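# Generalization of Hashing through Codewords: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Huang, Georgiopoulos and Anagnostopoulos, which bounds the expected Hamming distance between a sample's hash code and its class codeword. The theorem has two readings. First, with its quantifiers in the printed order, the hypothesis is fixed before the sample is drawn. We prove this statement by one application of Hoeffding's inequality, even with its complexity term removed. Second, the original argument aims at a bound that holds for all hypotheses at once. That stronger statement is false, and we give an instance in which it fails for every sample. In its place, we prove a corrected uniform bound under the same assumptions, by a short argument that treats one bit at a time. A lower bound shows that the corrected rate is optimal for each fixed kernel-weight exponent $p>1$.

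## 1 Introduction

Image retrieval systems often replace each database item by a short binary code, so that searching amounts to comparing Hamming distances. The \*Supervised Hash Learning (\*SHL) framework of Huang, Georgiopoulos and Anagnostopoulos [1] learns such codes together with codewords that represent the classes. Each bit is produced by a Multiple Kernel Learning (MKL) classifier. The main theoretical result, Theorem 3 of [1], bounds the expected fraction of incorrect bits by an empirical margin loss, a confidence term, and a complexity term of order $N^{-3/4}$ in the sample size $N$.

Bounds of this kind fall into two categories: *pointwise* and *uniform*. A pointwise bound concerns a hypothesis chosen independently of the sample. A uniform bound holds for all hypotheses simultaneously, and hence also for a trained one. The theorem of [1] is worded pointwise, while its proof and its application to training call for the uniform reading.

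We prove the pointwise statement in full. **We do not prove the uniform statement with the printed complexity term, because it is false.** We prove a corrected version instead. The algorithms and experiments of [1] do not depend on the theorem.

In Sec. 3, we fix the notation and state both readings. Next, Sec. 4 gives the short proof of the pointwise statement and presents the corrected uniform bound. Finally, Sec. 5 refutes the uniform reading, shows that the corrected rate is optimal, and locates the errors in the original argument.

## 2 Related Work

The relevant earlier work can be grouped into general margin bounds, bounds for MKL, and lower bounds.

In the first group, Koltchinskii and Panchenko [3] and Bartlett and Mendelson [4] established the scheme of concentration, symmetrization and contraction that our uniform bound follows. The contraction principle is due to Ledoux and Talagrand [5], and the short proof reproduced here is the textbook one [6, Lemma 26.9]. Maurer [7] proved a vector-valued version and refuted another candidate extension.

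As for MKL, Cortes, Mohri and Rostamizadeh [8] bounded the Rademacher complexity through a combinatorial moment estimate and showed that the dependence on the number of kernels is tight. Kloft and Blanchard [9] shortened the argument using the Khintchine–Kahane inequality. Our treatment of the kernel weights is theirs, except that we include a proof of the classical moment inequality it needs. Hussain, Shawe-Taylor and Marchand [10], while correcting a different MKL bound, controlled a finite union of classes by concentration. We use the same device for the codewords.

Regarding lower bounds, placing random labels on a shattered set is a classical construction [11, Ch. 14], which we adapt. Grønlund, Kamma and Larsen [12] give finer lower bounds for a single kernel.

Finally, the closest work is the conference version [2] of [1]. It states a fixed-kernel bound of order $N^{-1/2}$. The arguments of [1] and [2] are the only ones we know of for \*SHL, and both rely on a vector contraction lemma that is refuted in Sec. 5.3. None of our probabilistic tools is new. The simplification comes from two observations: the pointwise statement needs no complexity estimate, and the uniform one needs no vector-valued estimate.

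## 3 Formulation

We write $[\cdot]$ for the indicator of a statement, $\mathbb N_K\triangleq\{1,\dots,K\}$ and $\mathbb H\triangleq\{-1,1\}$. Logarithms are natural. As usual, all functions and suprema that occur are assumed measurable.

Let $k_1,\dots,k_M$ be positive semidefinite kernels on a set $\mathcal X$ with $k_m(x,x)\le r^2$, where $r>0$. Fix $R\ge0$, $\rho>0$ and $p\ge1$, and put $p'\triangleq p/(p-1)$, with $p'=\infty$ when $p=1$. For $\boldsymbol\theta\in[0,\infty)^M$, let $\mathcal H_{\boldsymbol\theta}$ and $\phi_{\boldsymbol\theta}$ be the Hilbert space and feature map of the kernel $\sum_m\theta_mk_m$. A single bit is the sign of a function in

$$
\mathcal F\triangleq\bigl\{x\mapsto\langle w,\phi_{\boldsymbol\theta}(x)\rangle+\beta:\ \|w\|_{\mathcal H_{\boldsymbol\theta}}\le R,\ \ \boldsymbol\theta\in[0,\infty)^M,\ \ \|\boldsymbol\theta\|_p\le1,\ \ \beta\in\mathbb R\bigr\}.
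$$

A *hypothesis* with $B$ bits and $C$ classes consists of $\mathbf f\in\mathcal F^B$ and codewords $\boldsymbol\mu:\mathbb N_C\to\mathbb H^B$. The sample consists of $N$ independent copies $z_n=(x_n,l_n)$ of a random pair $z=(x,l)\in\mathcal X\times\mathbb N_C$. With $\Phi_\rho(u)\triangleq\min\{1,\max\{0,1-u/\rho\}\}$, define

$$
er(\mathbf f,\boldsymbol\mu)\triangleq\frac1B\sum_b\Pr\{\operatorname{sgn}f_b(x)\ne\mu_b(l)\},\qquad
\widehat{er}(\mathbf f,\boldsymbol\mu)\triangleq\frac1{NB}\sum_{n,b}\Phi_\rho\bigl(\mu_b(l_n)f_b(x_n)\bigr).
$$

Since $\Phi_\rho(u)\ge[u\le0]$, any convention for $\operatorname{sgn}0$ gives

$$
er(\mathbf f,\boldsymbol\mu)\le\frac1B\sum_b\mathbb E\,\Phi_\rho\bigl(\mu_b(l)f_b(x)\bigr).\tag{1}
$$

For $0<\delta<1$, the inequality in Theorem 3 of [1] is

$$
er(\mathbf f,\boldsymbol\mu)\le\widehat{er}(\mathbf f,\boldsymbol\mu)+T_N+\sqrt{\frac{\log(1/\delta)}{2N}},\qquad
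T_N\triangleq\frac{2R}{\rho}\sqrt{rM^{1/p'}\sqrt{\frac{p'}{N^3}}},\tag{2}
$$

where we take $T_N=\infty$ for $p=1$. Its two readings are:

- **(P)** For every fixed hypothesis, (2) holds with probability at least $1-\delta$.
- **(U)** With probability at least $1-\delta$, (2) holds for every hypothesis.

Apart from elementary inequalities, we use only one result without proof.

**Bounded differences inequality** (McDiarmid [13]). *Let $G$ be a real function of $N$ independent random variables that changes by at most $1/N$ when one of them is changed. Then, for $0<\delta<1$,*

$$
\Pr\Bigl\{G>\mathbb EG+\sqrt{\log(1/\delta)/(2N)}\Bigr\}\le\delta.\tag{3}
$$

When $G$ is an average, this is Hoeffding's inequality [14].

## 4 Insights to Generalization Performance

### 4.1 The Statement as Printed

**Theorem 1.** *Statement (P) holds, even with $T_N$ replaced by $0$.*

*Proof.* For a fixed hypothesis, $\widehat{er}$ is the average of the $N$ independent variables $\frac1B\sum_b\Phi_\rho(\mu_b(l_n)f_b(x_n))\in[0,1]$. By (1), $\mathbb E\,\widehat{er}\ge er$. Apply (3) to $G=-\widehat{er}$. ∎

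Theorem 1 says nothing about a hypothesis trained on the same sample, so we now turn to a bound that does.

### 4.2 The Corrected Uniform Statement

One definition and two standard lemmas are needed.

**Definition 1.** A *Rademacher vector* $\boldsymbol\sigma$ is uniformly distributed on $\mathbb H^N$ and independent of all other random variables.

**Lemma 2.** *Let $V\subset\mathbb R^N$ be nonempty and bounded, and let $\psi_1,\dots,\psi_N:\mathbb R\to\mathbb R$ be $L$-Lipschitz. Then*

$$
\mathbb E\sup_{\mathbf t\in V}\sum_n\sigma_n\psi_n(t_n)\le L\,\mathbb E\sup_{\mathbf t\in V}\sum_n\sigma_nt_n.
$$

**Lemma 3.** *For every positive semidefinite $N\times N$ matrix $\mathbf K$ and every real $q\ge1$,*

$$
\mathbb E(\boldsymbol\sigma^T\mathbf K\boldsymbol\sigma)^q\le\bigl(\lceil q\rceil\operatorname{trace}\mathbf K\bigr)^q.
$$

These are proved in Appendices A and B. They lead to the following replacement for (U).

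**Theorem 4.** *Fix a finite $q$ with $1\le q\le p'$, and let $A\triangleq RrM^{1/(2q)}/\rho$. For $0<\delta<1$, with probability at least $1-\delta$, all hypotheses of all code lengths $B$ satisfy*

$$
er(\mathbf f,\boldsymbol\mu)\le\widehat{er}(\mathbf f,\boldsymbol\mu)+\frac{2\bigl(\sqrt{\lceil q\rceil}+1\bigr)A+2}{\sqrt N}+\sqrt{\frac{C\log2+\log(1/\delta)}{2N}}.\tag{4}
$$

The proof is in Appendix C. Its idea is that an average over bits is no worse than the worst bit, and a single bit can split the classes in only $2^C$ ways. For each split, one is left with an ordinary binary classification problem. The offsets need no restriction, because the loss stops changing once they are large.

For $p>1$, the choice $q=p'$ gives the same power of $M$ as in (2). For $p=1$ and $M\ge2$, where (2) is vacuous, the choice $q=\lceil\log M\rceil$ gives $A\le\sqrt e\,Rr/\rho$. This recovers the $\sqrt{\log M}$ dependence of [8].

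## 5 Counterexamples and Optimality

### 5.1 Failure of the Uniform Reading

**Proposition 1.** *Statement (U) is false. For $B=M=r=\rho=1$, $C=p=2$, $R=256$ and $N=2^{15}$, there are a kernel and a distribution such that every sample admits a hypothesis violating (2) for all $\delta\in(e^{-4096},1)$. This hypothesis has zero offset, and its codewords are fixed in advance.*

*Proof.* Let $x$ be uniform on $\mathcal X=\mathbb N_{2N}$, with label $l(x)=1$ for even $x$ and $l(x)=2$ for odd $x$. Set $\mu(1)=1$ and $\mu(2)=-1$. Take $k_1(x,x')=[x=x']$, whose Hilbert space is Euclidean $\mathbb R^{2N}$. Given the sample, define

$$
f(x)\triangleq\begin{cases}\mu(l(x))&\text{if }x\in\{x_1,\dots,x_N\},\\-\mu(l(x))&\text{otherwise.}\end{cases}
$$

Its norm is $\sqrt{2N}=R$, so $f\in\mathcal F$. Every sample point has margin $1$, so $\widehat{er}=0$. At least half of $\mathcal X$ is unseen, so $er\ge1/2$. However, $T_N=2^9(2/2^{45})^{1/4}=1/4$, and the last term of (2) is $\sqrt{\log(1/\delta)}/256<1/4$. ∎

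### 5.2 Optimality of the Corrected Rate

A larger constant in $T_N$ would not help, even if all parameters other than $N$ stay fixed. Let $\Delta\triangleq\sup_{\mathbf f,\boldsymbol\mu}\{er(\mathbf f,\boldsymbol\mu)-\widehat{er}(\mathbf f,\boldsymbol\mu)\}$.

**Proposition 2.** *Fix $B,M,R,r,\rho$, as well as $p>1$ and $C\ge2$. Let $A=RrM^{1/(2p')}/\rho$ and $D\triangleq\max\{\lfloor A^2\rfloor,\lfloor C/2\rfloor\}$. There are admissible kernels and a distribution such that, for every $N$,*

$$
\mathbb E\Delta\ge\frac12\sqrt{\frac{D}{D+3N}}.\tag{5}
$$

*Consequently, if (U) holds for all $\delta$ with a number $\varepsilon_N$ in place of $T_N$, then*

$$
\varepsilon_N\ge\frac12\sqrt{\frac{D}{D+3N}}-\sqrt{\frac{\pi}{8N}}.\tag{6}
$$

The proof is in Appendix D. Two consequences follow.

First, since $5/12>\pi/8$, (6) excludes every complexity term of order $o(N^{-1/2})$ once $D\ge5$. Ten classes already suffice, whatever the value of $R$.

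Second, integrate the tail bound of Theorem 4 with $q=p'$, and use $A^2\le2D$, $C\le3D$ and $\Delta\le1$. Together with (5), this gives an absolute constant $c$ such that

$$
\frac14\min\Bigl\{1,\sqrt{D/N}\Bigr\}\le\sup\mathbb E\Delta\le c\min\Bigl\{1,\sqrt{p'D/N}\Bigr\},
$$

where the supremum is over admissible kernels and distributions. Thus, for fixed $p>1$, Theorem 4 gives the worst-case expected gap up to a constant factor, jointly in $N,B,C,M,R,r$ and $\rho$.

### 5.3 Errors in the Original Argument

Three steps of [1] account for the difference between (2) and (4).

- **Codewords.** Lemma 1 of [1] asserts that composing a class with an $L$-Lipschitz map $\Psi$ gives empirical Rademacher complexity at most $L$ times that of the class of norms $z\mapsto\|\mathbf f(z)\|_1$. Take $B=1$, $\Psi(u)=u$ and all $\mathbb H$-valued functions on $N$ distinct points. The assertion becomes $1\le0$. This is the step that removes the dependence on $C$.
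- **Offsets.** Appendix E of [1] sets $\mathbb E\sup_\beta\beta\sum_n\sigma_n$ to zero. It is infinite for $\beta\in\mathbb R$, and positive on any nondegenerate interval.
- **Moments.** The same appendix uses $\mathbb E(\boldsymbol\sigma^T\mathbf K\boldsymbol\sigma)^{p'}\le(p'\operatorname{trace}\mathbf K)^{p'/2}$. This fails for $\mathbf K=\mathbf I$ and $N>p'$. The halved exponent produces $\sqrt r\,N^{-3/4}$ in place of $rN^{-1/2}$.

## 6 Conclusions

Read pointwise, the main theorem of [1] follows at once from Hoeffding's inequality and needs no complexity term. Read uniformly, it is false. Theorem 4 supplies a valid guarantee for trained hash functions, with learned kernels, learned codewords and unrestricted offsets. It is independent of the code length, and neither its $N^{-1/2}$ rate nor its $\sqrt C$ dependence on the number of classes can be improved in the worst case.

## Appendix A: Proof of Lemma 2

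For any bounded $u:V\to\mathbb R$ and any $n$,

$$
\begin{aligned}
2\,\mathbb E_{\sigma_n}\sup_{\mathbf t}\{u(\mathbf t)+\sigma_n\psi_n(t_n)\}
&=\sup_{\mathbf t,\mathbf s}\{u(\mathbf t)+u(\mathbf s)+\psi_n(t_n)-\psi_n(s_n)\}\\
&\le\sup_{\mathbf t,\mathbf s}\{u(\mathbf t)+u(\mathbf s)+L|t_n-s_n|\}\\
&=2\,\mathbb E_{\sigma_n}\sup_{\mathbf t}\{u(\mathbf t)+\sigma_nLt_n\}.
\end{aligned}
$$

The last equality holds because the symmetry between $\mathbf t$ and $\mathbf s$ allows the absolute value to be dropped. Apply this for $n=1,\dots,N$ in turn, conditioning on the other signs and letting $u$ be the sum of the other terms. ∎

## Appendix B: Proof of Lemma 3

Let $j=\lceil q\rceil$ and let $\mathbf v$ be a unit vector. In the expansion of $\mathbb E(\mathbf v^T\boldsymbol\sigma)^{2j}$, only monomials with all exponents even survive, and their coefficients are nonnegative. Replacing the signs by independent standard Gaussians therefore cannot decrease the expectation. Hence

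$$
\mathbb E(\mathbf v^T\boldsymbol\sigma)^{2j}\le1\cdot3\cdots(2j-1)\le j^j,
$$

where the last step is the arithmetic–geometric mean inequality. Write $\mathbf K=\sum_i\lambda_i\mathbf v_i\mathbf v_i^T$ with $\lambda_i\ge0$ and orthonormal $\mathbf v_i$. By $q\le j$ and the triangle inequality,

$$
\|\boldsymbol\sigma^T\mathbf K\boldsymbol\sigma\|_{L^q}\le\sum_i\lambda_i\bigl\|(\mathbf v_i^T\boldsymbol\sigma)^2\bigr\|_{L^j}\le j\operatorname{trace}\mathbf K.\qquad∎
$$

## Appendix C: Proof of Theorem 4

**Reduction to one bit.** For $\nu:\mathbb N_C\to\mathbb H$ and $f\in\mathcal F$, put $\ell_{f,\nu}(x,l)\triangleq\Phi_\rho(\nu(l)f(x))$ and

$$
G_\nu\triangleq\sup_{f\in\mathcal F}\Bigl\{\mathbb E\,\ell_{f,\nu}(z)-\frac1N\sum_n\ell_{f,\nu}(z_n)\Bigr\}.
$$

By (1), every hypothesis of every length satisfies

$$
er-\widehat{er}\le\frac1B\sum_bG_{\mu_b}\le\max_\nu G_\nu.
$$

Changing one sample point changes $G_\nu$ by at most $1/N$. Apply (3), with $\delta2^{-C}$ in place of $\delta$, to each of the $2^C$ variables $G_\nu$. A union bound produces the last term of (4). It remains to fix $\nu$ and bound $\mathbb EG_\nu$ by the middle term.

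**Truncation of the offset.** Write $f=g+\beta$ with $g=\langle w,\phi_{\boldsymbol\theta}(\cdot)\rangle$. For any points $x_1,\dots,x_N$ with kernel matrices $\mathbf K_m$, and any $\mathbf a\in\mathbb R^N$,

$$
\Bigl|\sum_na_ng(x_n)\Bigr|\le R\Bigl(\sum_m\theta_m\,\mathbf a^T\mathbf K_m\mathbf a\Bigr)^{1/2}\le R\Bigl(\sum_m(\mathbf a^T\mathbf K_m\mathbf a)^q\Bigr)^{1/(2q)}.\tag{7}
$$

The first step is the Cauchy–Schwarz inequality. The second is Hölder's inequality together with $\|\cdot\|_{p'}\le\|\cdot\|_q$.

Taking $\mathbf a$ to be a coordinate vector shows that $|g|\le\rho A$ everywhere. If $|\beta|\ge\rho(A+1)$, then $f$ has the sign of $\beta$ and modulus at least $\rho$ everywhere, so $\ell_{f,\nu}$ depends on $f$ only through that sign. Restricting to $|\beta|\le\rho(A+1)$ thus leaves $G_\nu$ unchanged. All suprema below are restricted in this way.

**Symmetrization.** Let $z_1',\dots,z_N'$ be an independent copy of the sample. Exchanging $z_n$ with $z_n'$ preserves the joint distribution, so Jensen's inequality gives

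$$
\begin{aligned}
\mathbb EG_\nu
&\le\frac1N\,\mathbb E\sup_f\sum_n\sigma_n\bigl(\ell_{f,\nu}(z_n')-\ell_{f,\nu}(z_n)\bigr)
\le\frac2N\,\mathbb E\sup_f\sum_n\sigma_n\ell_{f,\nu}(z_n)\\
&\le\frac{2}{N\rho}\Bigl(\mathbb E\sup_g\sum_n\sigma_ng(x_n)+\rho(A+1)\,\mathbb E\Bigl|\sum_n\sigma_n\Bigr|\Bigr).
\end{aligned}\tag{8}
$$

The last step applies Lemma 2, conditionally on the sample, to the $(1/\rho)$-Lipschitz maps $\psi_n(t)=\Phi_\rho(\nu(l_n)t)$.

**The two expectations.** We have $\mathbb E|\sum_n\sigma_n|\le\sqrt N$. Moreover, (7), Jensen's inequality, Lemma 3 and $\operatorname{trace}\mathbf K_m\le Nr^2$ give

$$
\mathbb E\sup_g\sum_n\sigma_ng(x_n)\le R\Bigl(\sum_m\mathbb E(\boldsymbol\sigma^T\mathbf K_m\boldsymbol\sigma)^q\Bigr)^{1/(2q)}\le\rho A\sqrt{\lceil q\rceil N}.
$$

Substituting both estimates into (8) yields the middle term of (4). ∎

## Appendix D: Proof of Proposition 2

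Let $x$ be uniform on $\mathcal X=\mathbb N_D$, let $y$ be an independent uniform sign, and take $k_m(x,x')=r^2[x=x']$ for all $m$. We define the label $l$ as a function of $(x,y)$ so that, for every $\mathbf s\in\mathbb H^D$, some $f\in\mathcal F$ and $\nu:\mathbb N_C\to\mathbb H$ satisfy

$$
\nu(l)f(x)=\rho\,s_xy.\tag{9}
$$

**Case 1: $D\le A^2$.** Use two labels to encode $y$, and let $\nu(l)=y$. With $\theta_m=M^{-1/p}$, the combined kernel is $r^2M^{1/p'}[x=x']$. The function $f(x)=\rho s_x$ then has squared norm $\rho^2D/(r^2M^{1/p'})\le R^2$.

**Case 2: $D>A^2$.** Here $2D\le C$, so each pair $(x,y)$ can receive its own label. Take $w=0$, $\beta=\rho$ and $\nu(l)=s_xy$.

In either case, use $(f,\nu)$ for all $B$ bits. With $S_j\triangleq\sum_ny_n[x_n=j]$, (9) gives

$$
er=\frac12,\qquad\widehat{er}=\frac12-\frac1{2N}\sum_js_jS_j.
$$

Maximizing the difference over $\mathbf s$ shows that $\Delta\ge\frac1{2N}\sum_j|S_j|$.

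Put $t=N/D$. Expanding the powers gives $\mathbb ES_j^2=t$ and $\mathbb ES_j^4\le t+3t^2$. Hölder's inequality, in the form $\mathbb ES_j^2\le(\mathbb E|S_j|)^{2/3}(\mathbb ES_j^4)^{1/3}$, then yields $\mathbb E|S_j|\ge t/\sqrt{1+3t}$. Therefore $\mathbb E\Delta\ge1/(2\sqrt{1+3t})$, which is (5).

Finally, suppose that (U) holds for all $\delta$ with $\varepsilon_N$ in place of $T_N$. Then $\Pr\{\Delta>\varepsilon_N+u\}\le e^{-2Nu^2}$ for all $u>0$. Integrating over $u$ gives $\mathbb E\Delta\le\varepsilon_N+\sqrt{\pi/(8N)}$, and (6) follows. ∎
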